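\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Spec}{Spec}

\setenumerate[1]{label={(\arabic*)}}

\begin{document}

\title{A degree-invariant solution to Post's problem for computable learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akbari and Harrison-Trainor proved that a natural, computably listable hypothesis class which is PAC learnable is computably learnable. Here natural means that Turing-equivalent oracles give the very same class. We study the condition of Sacks and Martin, that equivalent oracles give problems of the same difficulty. Martin's conjecture suggests that a listable class which is natural in this sense should be either computably learnable or as hard to learn as possible. We show that this is false: the difficulties of such classes contain a copy of $\mc{P}(\N)/\mathrm{Fin}$, already in VC dimension one. In our examples, the classes given by equivalent oracles embed into each other after changing at most one label of each hypothesis. If such embeddings can also be found uniformly, then only the two extreme difficulties occur.
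\end{abstract}

\section{Introduction}

A binary hypothesis class can be learned in the probably approximately correct (PAC) sense exactly when its VC dimension is finite \cite{BEHW}. The learner in this theorem is an arbitrary function. Agarwal, Ananthakrishnan, Ben-David, Lechner, and Urner \cite{AABLU} asked what changes when it has to be an algorithm. Sterkenburg \cite{Ster} showed that a computably listable class of VC dimension one can fail to have any computable learner. His class diagonalizes against a list of all programs, and so depends on how the programs are listed.

Akbari and Harrison-Trainor \cite{AHT} asked whether a \textit{natural} class can behave in this way. They relativize a class to each oracle $x$, obtaining a family $\mc{H}_x$, and call it natural if $\mc{H}_x=\mc{H}_y$ whenever $x\equiv_T y$. They prove that if the classes in such a family are listable and PAC learnable, then $\mc{H}_x$ has an $x$-computable learner for every $x$ on a cone of Turing degrees.

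Equality is a strong demand. By this standard even the halting problem is unnatural, since $x'$ and $y'$ are different sets. The traditional test is that the \textit{difficulty} of the relativized problem should depend only on the degree of the oracle. The halting problem passes it, and Sacks \cite{Sacks} asked whether any solution to Post's problem does. Lachlan \cite{Lachlan} showed that none passes it uniformly; see also \cite{DS}. Steel \cite{Steel} and Slaman and Steel \cite{SS} showed that the uniformly invariant Borel operators are, on a cone, just the constants and the iterates of the jump. Martin's conjecture predicts the same without uniformity. Kihara and Montalb\'an \cite{KM} found a similarly orderly picture for many-one degrees. The lesson usually drawn is that invariance removes the intermediate and incomparable objects made by priority arguments.

Post's problem has a direct counterpart for learning. Among listable classes of finite VC dimension, the easiest need no oracle, and the hardest need an oracle of PA degree. Is there a natural class in between? The familiar natural problems in this range, such as finding a random sequence \cite{Simpson}, do not supply one, because a random oracle never helps a learner (Remark \ref{rem:random}).

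We show that there is one. We first give the results informally; the precise statements are Theorem \ref{thm:main}, Corollary \ref{cor:main}, and Theorem \ref{thm:dichotomy}.

\begin{theorem}[Informal]
There is a listable class of VC dimension one whose difficulty is degree-invariant, which is not computably learnable, and which can be learned by an incomplete c.e.\ oracle that is not of PA degree.
\end{theorem}

\noindent This holds relative to every oracle, and not only on a cone. Nor is the example an isolated one.

\begin{theorem}[Informal]
The subsets of $\N$, ordered by inclusion modulo finite sets, embed into the degree-invariant difficulties of listable classes of VC dimension one.
\end{theorem}

\noindent So these difficulties are neither linearly ordered nor well-founded, and the analogue of Martin's conjecture fails for learning. One might suspect that invariance of difficulty is simply too weak a condition. In fact the classes themselves are very nearly invariant.

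\begin{theorem}[Informal]
In these examples, if $x\equiv_T y$, then an $x$-computable renaming of the features embeds $\mc{H}_x$ into $\mc{H}_y$ up to one label per hypothesis. If finitely many hypotheses are excused, the renaming can be found uniformly from the reductions between $x$ and $y$.
\end{theorem}

\noindent The finitely many exceptions cannot be removed.

\begin{theorem}[Informal]
If the renamings can be found uniformly, with a fixed bound on the number of changed labels and no exceptions, then a listable PAC learnable class is either computably learnable or learned by exactly the oracles of PA degree.
\end{theorem}

\noindent This last theorem adapts Lachlan's determinacy argument. The main work is in the first three.

Our classes use the blocks of features of \cite{Ster} and of Delle Rose, Kozachinskiy, Rojas, and Steifer \cite{DKRS}; see also \cite{KK}. The connection of learning with K\H{o}nig's lemma and diagonal noncomputability appears in the work of Brattka and Chirache \cite{BC}. We start from the Friedberg--Muchnik construction (see \cite{Soare}), and the idea of acting only when several enumerations will respond in time goes back to the theory of prompt simplicity \cite{AJSS}. What is new is a way to make a finite injury construction invariant. We thin it to a sequence of ever more cautious constructions, so that whatever the $(d+1)$st does at one oracle is, apart from predictable cases, also done by the $d$th at \textit{every} equivalent oracle. We then place the $d$th construction on blocks of $d+1$ features. Learnability depends only on the large blocks, and so it does not notice the shift from $d+1$ to $d$.

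\section{Preliminaries and notation}

\subsection{Classical statistical learning theory}

The feature space is $\N$. A \textit{hypothesis} is a function $h\colon\N\to\{0,1\}$, its \textit{support} is $h^{-1}(1)$, and a \textit{hypothesis class} is a nonempty set of hypotheses. A class $\mc{H}$ \textit{realizes} a labeling $v\in\{0,1\}^k$ on a tuple $\bar u\in\N^k$ if $h(\bar u)=v$ for some $h\in\mc{H}$. Its \textit{VC dimension} is the supremum of the lengths of the tuples on which it realizes every labeling. A class whose members have pairwise disjoint supports has VC dimension at most one.

For a distribution $\mc{D}$ on $\N\times\{0,1\}$, put $L_{\mc{D}}(h)=\Pr_{(u,b)\sim\mc{D}}[h(u)\neq b]$. A \textit{learner} is a map from finite samples to hypotheses.

\begin{definition}
A learner $\mc{A}$ \textit{PAC learns} $\mc{H}$ if for all $\epsilon,\delta>0$ there is $m_0$ such that, for all $m\geq m_0$ and all $\mc{D}$,
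\[ \Pr_{S\sim\mc{D}^m}\Big[L_{\mc{D}}(\mc{A}(S))\leq\inf_{h\in\mc{H}}L_{\mc{D}}(h)+\epsilon\Big]\geq 1-\delta. \]
\end{definition}

\noindent Thus learning is agnostic and may be improper: $\mc{A}(S)$ need not lie in $\mc{H}$.

\subsection{Computable learning theory}

We write $\Phi_e^x$ for the $e$th program with oracle $x\in2^\N$. Finite objects are coded by numbers, and the code of a tuple is at least as large as each of its entries.

\begin{definition}
An oracle $z$ \textit{learns} $\mc{H}$ if some $z$-computable learner, whose outputs are programs with oracle $z$, PAC learns $\mc{H}$.
\end{definition}

\begin{definition}
A \textit{witness of arity $k\geq1$} for $\mc{H}$ is a function which assigns to each tuple of $k$ distinct features a labeling that $\mc{H}$ does not realize on it.
\end{definition}

We use learners only through the following theorem, which is the relativization of Theorem 3 of \cite{DKRS}. The forward direction is from \cite{Ster}.

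\begin{theorem}[\cite{Ster,DKRS}]\label{thm:witness}
An oracle learns $\mc{H}$ if and only if it computes a witness for $\mc{H}$ of some arity.
\end{theorem}

A class is \textit{c.e.-represented relative to $x$} if it is the set of members of a uniformly $x$-computable sequence of hypotheses. This is what we have been calling listable. An oracle $z\geq_T x$ is \textit{PA over $x$} if it computes a member of every nonempty $\Pi^0_1(x)$ subset of $2^\N$. For example, $x'$ is PA over $x$.

\begin{theorem}[Friedberg, Jockusch, and Soare; see \cite{Jockusch}]\label{thm:dnc}
An oracle $z\geq_T x$ is PA over $x$ if and only if it computes a bounded function $f$ such that $f(m)\neq\Phi_m^x(m)$ whenever the latter is defined.
\end{theorem}

\begin{proposition}\label{prop:PA}
If $\mc{H}$ is c.e.-represented relative to $x$ and has finite VC dimension, then every oracle which is PA over $x$ learns $\mc{H}$.
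\end{proposition}
\begin{proof}
Let $k$ exceed the VC dimension. The realized labelings are $x$-c.e., so the witnesses of arity $k$, coded in binary, form a nonempty $\Pi^0_1(x)$ class.
\end{proof}

\section{The ``on-a-cone'' approach, up to recoding}

A statement about $x$ holds \textit{on a cone} if, for some $b$, it holds for all $x\geq_T b$. We say that $x\equiv_T y$ \textit{via} $(i,j)$ if $\Phi_i^x=y$ and $\Phi_j^y=x$. A \textit{family} $\mc{H}$ assigns a hypothesis class $\mc{H}_x$ to each oracle $x$.

\begin{definition}
The \textit{learning spectrum} of a family $\mc{H}$ at $x$ is
\[ \Spec_x(\mc{H})=\{z\geq_T x \;\mid\; z\text{ learns }\mc{H}_x\}. \]
The family has \textit{degree-invariant difficulty} if $\Spec_x(\mc{H})=\Spec_y(\mc{H})$ whenever $x\equiv_T y$. We write $\mc{H}\preceq\mc{G}$ if $\Spec_x(\mc{G})\subseteq\Spec_x(\mc{H})$ on a cone.
\end{definition}

\noindent If ``$z$ learns $\mc{H}_x$'' is replaced by ``$z$ computes the $x$-c.e.\ set $W^x$'', this is exactly the invariance in Sacks's question. Our examples will be invariant for a concrete reason.

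\begin{definition}
A \textit{recoding of a class $\mc{H}$ into a class $\mc{G}$ with error $c$} is an injection $\rho\colon\N\to\N$ such that each $h\in\mc{H}$ differs in at most $c$ places from $g\circ\rho$, for some $g\in\mc{G}$.
\end{definition}

\begin{lemma}\label{lem:recode}
From such a $\rho$ and $c$, and a witness $f$ of arity $k$ for $\mc{G}$, one can uniformly compute a witness of arity $k(c+1)$ for $\mc{H}$.
\end{lemma}
\begin{proof}
Split the given tuple into $k$-tuples $\bar u_0,\ldots,\bar u_c$, and label $\bar u_m$ by $f(\rho(\bar u_m))$. Each $h\in\mc{H}$ agrees with some $g\circ\rho$ on the whole of one $\bar u_m$, and so does not give this labeling.
\end{proof}

\begin{definition}
We say that a family $\mc{H}$ is:
\begin{enumerate}
\item \textit{invariant with error $c$} if, whenever $x\equiv_T y$, there is an $x$-computable recoding of $\mc{H}_x$ into $\mc{H}_y$ with error $c$;
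\item \textit{uniformly invariant} if there are an oracle program $\Theta$ and a computable function $c$ such that, whenever $x\equiv_T y$ via $(i,j)$, the map $\Theta^x(i,j,\cdot)$ is a recoding of $\mc{H}_x$ into $\mc{H}_y$ with error $c(i,j)$;
\item \textit{uniformly invariant with bounded error} if (2) holds with $c$ constant.
\end{enumerate}
\end{definition}

By Lemma \ref{lem:recode}, each of these conditions implies degree-invariant difficulty. The natural families of \cite{AHT} satisfy (3), with the identity as recoding and error $0$.

For an example of maximal difficulty, we introduce some notation. A \textit{block} is a nonempty finite set of features, which we also view as an increasing tuple. If $B$ is a block and $v$ is a binary string of length at least $|B|$, let $[B,v]$ be the hypothesis which copies the first $|B|$ bits of $v$ onto $B$ and is $0$ elsewhere.

Now split $\N$ computably into blocks $B_{e,k}$ of size $k\geq1$. Let $\mc{K}_x$ consist of the zero hypothesis and those $[B_{e,k},v]$ such that $\Phi_e^x(0)=v\in\{0,1\}^k$. This is a simplified form of the examples in \cite{Ster,DKRS}. An injective translation of $x$-programs into $y$-programs gives a recoding of $\mc{K}_x$ into $\mc{K}_y$, so $\mc{K}$ satisfies (3) with error $0$. If $f$ is a witness of arity $k$, then $f(B_{e,k})\neq\Phi_e^x(0)$ for all $e$. By the $s$-$m$-$n$ theorem, Theorem \ref{thm:dnc}, and Proposition \ref{prop:PA}, $\Spec_x(\mc{K})$ consists of exactly the oracles which are PA over $x$.

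\begin{remark}\label{rem:random}
If $x\oplus r$ learns $\mc{H}$ for a set of $r$ of positive measure, then $x$ learns $\mc{H}$, by the usual voting argument. Indeed, by the Lebesgue density theorem, one program computes a witness of one arity $k$ for all but a fraction $2^{-k-2}$ of the $r$ in some basic open set. Given a tuple, search for a labeling which it outputs for more than a fraction $2^{-k-1}$ of that set. There is such a labeling, and any such labeling is correct.
\end{remark}

\section{Positive results}

In this section we solve Post's problem for learning. We write $I\subseteq^*J$ if $I\setminus J$ is finite.

\begin{theorem}\label{thm:main}
There are families $\mc{H}^I$, for $I\subseteq\N$, with the following properties.
\begin{enumerate}
\item The members of $\mc{H}^I_x$ have finite, pairwise disjoint supports, and a single algorithm with oracle $x\oplus I$ lists these supports.
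\item Each $\mc{H}^I$ is invariant with error $1$, and is also uniformly invariant.
\item For every $x$, the oracle $x$ learns $\mc{H}^\emptyset_x$.
\item For all $x\geq_T I\oplus J$,
\[ \Spec_x(\mc{H}^J)\subseteq\Spec_x(\mc{H}^I)\iff I\subseteq^*J. \]
When the inclusion fails, some oracle which is c.e.\ in $x$ shows this.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
If $I$ is the set of even numbers, then for every $x$ the class $\mc{H}^I_x$ is not learned by $x$, but is learned by an $x$-c.e.\ oracle $z\geq_T x$ which is not PA over $x$.

Moreover, $\mc{P}(\N)/\mathrm{Fin}$ embeds into the ordering $\preceq$ on families of degree-invariant difficulty which have VC dimension one and are c.e.-represented on a cone. Every countable partial order embeds using only families which are listed by an algorithm with oracle $x$ alone.
\end{corollary}
\begin{proof}
Since $I\not\subseteq^*\emptyset$, the spectrum of $\mc{H}^I$ omits some oracle above $x$, and hence omits $x$. Since $\N\not\subseteq^*I$, some $x$-c.e.\ oracle $z\geq_T x$ learns $\mc{H}^I_x$ but not $\mc{H}^\N_x$. It is not PA over $x$, by Proposition \ref{prop:PA}. The embedding is $I\mapsto\mc{H}^I$. Finally, the computable sets modulo finite sets form a countable atomless Boolean algebra, into which every countable partial order embeds.
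\end{proof}

Here is the plan. Programs make \textit{requests} to put a string on a block, and a finite injury construction accepts a request unless it violates a restraint. A request made at $x$ can be repeated at any $y\equiv_T x$, but $y$ sees it at a different time and has different restraints. So before accepting, $x$ tries to look far enough ahead to know that $y$ will accept too.

There are two obstacles. First, $y$ is also looking ahead, which is why we need a sequence of constructions. Second, $x$ cannot tell which programs give Turing equivalences, so it may wait forever. Each such failure will eliminate one of finitely many partial functions, and a bounded number of requests will therefore suffice.

\subsection{A finite injury construction}

A \textit{procedure} is a sequence $\pi=(i_1,\ldots,i_r,e)$ of program indices, with $r\geq0$. Put $|\pi|=r$. The partial function $\pi^x$ is computed by program $e$ with oracle $x_r$, where $x_0=x$ and $x_m=\Phi_{i_m}^{x_{m-1}}$. A bit of $x_m$ is computed only when it is queried, and the computation diverges if a query does not return a bit. We identify a program $e$ with the procedure $(e)$, and write $i\pi$ for $(i,i_1,\ldots,i_r,e)$. Then
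\begin{equation}\label{eq:translate}
\Phi_i^x=y\quad\Longrightarrow\quad(i\pi)^x=\pi^y.
\end{equation}
An \textit{$n$-procedure} has $|\pi|\leq n$ and all entries at most $n$. Let $P(n)$ be the number of $n$-procedures.

The \textit{time} of a halting computation is the largest of its input, its output, and its number of steps. A divergent computation has time $\infty$. Thus the oracle can decide whether a computation has time at most $t$, and each procedure has only finitely many such computations.

We define computable functions $C$, $M$, and $N$ by simultaneous recursion. Put
\[ C(n)=\sum_{m<n}P(m)N(m),\qquad M(n)=\sum_{m<n}(m+1)N(m)\big(C(m)+1\big). \]
An \textit{advice string of level $n$} is a triple $(\mu,\nu,\kappa)$, where $\mu\leq P(n)M(n)$, $\nu\leq C(n)$, and $\kappa$ is a sequence of at most $P(n)$ numbers, each less than $3^n$. Let $N(n)$ be the number of these triples. Their meaning will appear in Lemma \ref{lem:diag}.

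\begin{definition}
A \textit{position of level $n$} is a tuple $p=(n,\pi,a,s)$, where $\pi$ is an $n$-procedure, $a$ is an advice string of level $n$, and $s\in\N$. It is \textit{requested at $x$} if
\[ \pi^x(n,a)=(s,v)\quad\text{for some }v\in\{0,1\}^{n+1}. \]
We then write $v^x(p)=v$. The \textit{time of the request} is the time of this computation.
\end{definition}

The time of a request is at least $n$ and at least $s$. At most $C(n)$ positions of level less than $n$ are requested at $x$. For a set $D$ of positions, let $D[J]$ be the set of its members with level in $J$. The notations $D[{<}n]$ and $D[{\neq}n]$ are similar.

We enumerate a set $A^x=\bigcup_tA^x_t$ of requested positions, starting from $A^x_0=\emptyset$. A \textit{guard of level $n$} is a pair $(e,a)$, where $e\leq n$ and $a$ is an advice string of level $n$. It is \textit{active} at stage $t$ if the computation
\[ \Phi_e^{x\oplus A^x_t[\neq n]}(n,a) \]
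has time at most $t$. In that case it \textit{holds} the least number larger than all of its queries to $A^x_t[{\neq}n]$. Only finitely many guards are active at each stage.

The \textit{restraint} $r^x(n,t)$ is the largest number held, at any stage up to and including $t$, by a guard of level less than $n$. It is $0$ if there is no such number. We obtain $A^x_{t+1}$ from $A^x_t$ by adding each position $(n,\pi,a,s)$ which is requested at time $t$ and has $s\geq r^x(n,t)$.

\begin{lemma}\label{lem:base}
For all $x$ and $n$:
\begin{enumerate}
\item If $A^x_t[{<}n]=A^x[{<}n]$ and a guard $(e,a)$ of level $n$ is active at stage $t$, then its output at that stage is $\Phi_e^{x\oplus A^x[\neq n]}(n,a)$.
\item The restraint $r^x(n,\cdot)$ is nondecreasing and, starting from $0$, increases at most $M(n)$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider an active guard of level $m$. Positions of level $m$ do not affect its oracle. A position of larger level which is added from now on has code at least $s$, and $s$ exceeds the guard's queries. So its computation persists until a position of level less than $m$ is added. This proves (1).

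It also shows that a guard of level $m$ holds at most $C(m)+1$ different numbers. There are $(m+1)N(m)$ guards of level $m$, and (2) follows.
\end{proof}

Fix a program $e_*$ such that, for all $x$, $n$, and $k\geq1$, $\Phi_{e_*}^x(n,k)$ is the value of $r^x(n,\cdot)$ just after its $k$th increase. It diverges if there is no $k$th increase.

\subsection{Looking ahead}

Let $d\leq n$. We use two finite collections of computations. Alarms report restraints at other oracles, and clocks say how long to listen for them.

\begin{enumerate}
\item An \textit{$(n,d)$-alarm} is a pair $(\alpha,k)$, where $1\leq k\leq M(n)$ and $\alpha=(i_1,\ldots,i_r,e_*)$ with $r\leq d$ and $i_1,\ldots,i_r\leq n$. Its computation at $x$ is $\alpha^x(n,k)$. There are at most $P(n)M(n)$ alarms.
\item An \textit{$(n,d)$-clock} is an $n$-procedure $\theta$ with $|\theta|\leq d$. There are at most $P(n)$ clocks.
\end{enumerate}

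For any procedure $\theta$, let $T^x_\theta(m)\in\N\cup\{\infty\}$ be the largest of the times of $\theta^x(0),\ldots,\theta^x(m)$. This is nondecreasing in $m$.

Call $p=(n,\pi,a,s)$ a \textit{$d$-position} if $|\pi|+d\leq n$. Suppose that such a $p$ is requested at $x$. Its \textit{rounds at depth $d$} are the following times. The first, $t_0$, is the time of the request, and
\begin{equation}\label{eq:rounds}
t_{k+1}=\max\Big(\{t_k\}\cup\big\{T^x_\theta(t_k)\;\big|\;\theta\text{ is an $(n,d)$-clock and }T^x_\theta(s)\leq t_k\big\}\Big).
\end{equation}
Once a round is infinite, so are all later ones. The finite rounds can be computed from $x$. Put $R_d=3^d-1$, so that $R_{d+1}=3R_d+2$.

\begin{definition}\label{def:E}
$E^x_d$ is the set of $d$-positions $p=(n,\pi,a,s)$ such that:
\begin{enumerate}[label=(\alph*)]
\item $p\in A^x$;
\item the round $t_{R_d}$ of $p$ at depth $d$ is finite;
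\item every $(n,d)$-alarm whose computation at $x$ has time at most $t_{R_d}$ has output at most $s$.
\end{enumerate}
\end{definition}

These sets are c.e.\ in $x$, uniformly in $x$ and $d$. The next lemma is the source of invariance.

\begin{lemma}\label{lem:transfer}
From $(i,j)$ one can compute a number $n_0\geq\max(i,j,1)$ and an oracle program for a function $T$ such that the following holds whenever $x\equiv_T y$ via $(i,j)$. With oracle $x$, the function $T$ is total. If $p=(n,\pi,a,s)\in E^x_{d+1}$, $n\geq n_0$, and the time of the request for $p$ is at least $T(s)$, then
\[ p^*=(n,j\pi,a,s) \]
belongs to $E^y_d$, and $v^y(p^*)=v^x(p)$.
\end{lemma}
\begin{proof}
Let $g(t)$ be the least number such that, for all $t$-procedures $\theta$ and all inputs $m$:
\begin{enumerate}[label=(\roman*)]
\item if $\theta^x(m)$ has time at most $t$, then $(j\theta)^y(m)$ has time at most $g(t)$;
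\item if one of $\theta^y(m)$ and $(i\theta)^x(m)$ has time at most $t$, then the other has time at most $g(t)$;
\item if $n\leq t$ and the $k$th increase of $r^y(n,\cdot)$ occurs by stage $t$, then $(i,e_*)^x(n,k)$ has time at most $g(t)$.
\end{enumerate}
For each $t$, the oracle $x$ can find the finitely many cases in which one of the hypotheses holds. By \eqref{eq:translate}, the computation in the corresponding conclusion halts. So $g$ is total, and $g=\Phi^x_{e_g}$ for an index $e_g$ computed from $(i,j)$. Put $n_0=\max(i,j,e_*,e_g,1)$ and $T=T^x_{e_g}$.

Let $p$ be as in the statement. Then $p^*$ is a $d$-position, and by \eqref{eq:translate} it is requested at $y$ with the same string. Let $t_k$ be the rounds of $p$ at $x$ and depth $d+1$. Let $t'_k$ be the rounds of $p^*$ at $y$ and depth $d$.

The $t_k$ are finite for $k\leq R_{d+1}$. They are at least $n$, so (i)--(iii) apply to level $n$ and to all $n$-procedures when $t=t_k$. Also $e_g$ is an $(n,d+1)$-clock, and $T^x_{e_g}(s)\leq t_0$. Hence \eqref{eq:rounds} gives
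\begin{equation}\label{eq:g}
g(t_k)\leq t_{k+1}\qquad(k<R_{d+1}).
\end{equation}

We claim that $t'_k\leq t_{3k+1}$ for all $k\leq R_d$. For $k=0$ this follows from (i) and \eqref{eq:g}. Suppose that it holds for some $k<R_d$, and let $\theta$ be an $(n,d)$-clock with $T^y_\theta(s)\leq t'_k$. Then $i\theta$ is an $(n,d+1)$-clock, and by (ii),
\[ T^x_{i\theta}(s)\leq g(t_{3k+1})\leq t_{3k+2}. \]
So $i\theta$ is used in defining $t_{3k+3}$, and
\[ T^x_{i\theta}(t'_k)\leq T^x_{i\theta}(t_{3k+2})\leq t_{3k+3}. \]
By (ii) again, $T^y_\theta(t'_k)\leq g(t_{3k+3})\leq t_{3k+4}$. Taking the maximum over $\theta$ gives $t'_{k+1}\leq t_{3k+4}$, which proves the claim.

We now check Definition \ref{def:E} for $p^*$. The claim gives (b).

For (c), suppose that an $(n,d)$-alarm $(\alpha,k)$ has time at most $t'_{R_d}$ at $y$. Then $(i\alpha,k)$ is an $(n,d+1)$-alarm with the same output at $x$. By (ii), its time is at most $g(t_{3R_d+1})\leq t_{R_{d+1}}$. As $p\in E^x_{d+1}$, the output is at most $s$.

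For (a), we need $r^y(n,t'_0)\leq s$. If this restraint is positive, then by Lemma \ref{lem:base} it is the output at $x$ of an $(n,d+1)$-alarm $((i,e_*),k)$. Since $t'_0\leq t_1$, (iii) shows that this alarm has time at most $g(t_1)\leq t_2\leq t_{R_{d+1}}$. So again its output is at most $s$.
\end{proof}

\subsection{Diagonalization}

We must show that, for all its caution, $E^x_d$ still accepts enough requests.

\begin{lemma}\label{lem:diag}
Let $J\leq_T x$ and $d\in\N$. Let $F$ be a function, computable from $x\oplus A^x[J]$, which assigns to each position of level $n$ a binary string of length $n+1$. Then for every sufficiently large $n\notin J$ there is $p\in E^x_d$ of level $n$ with $v^x(p)=F(p)$.
\end{lemma}
\begin{proof}
We describe a program $e$ which makes requests. By the recursion theorem, the description may use $e$.

First define a partial $x$-computable function $\sigma(n,a)$, for $n\geq d$ and advice strings $a=(\mu,\nu,\kappa)$ of level $n$.
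\begin{itemize}
\item If $\kappa$ is empty, run the $(n,d)$-alarms at $x$ until at least $\mu$ of them have halted. Return the largest output seen, or $0$ if there is none.
\item If $\kappa=\lambda^\frown k$, run $\Phi^x_e(n,(\mu,\nu,\lambda))$. If this requests a position, compute the round $t_k$ of that position at depth $d$, and return it.
\end{itemize}
When $\sigma(n,a)$ is defined, let $p(n,a)$ be the $d$-position $(n,e,a,\sigma(n,a))$.

Next let $e'$ be the following program, whose index is found effectively from $e$. With oracle $x\oplus D$ and input $(n,a)$, it computes $p(n,a)$ using $x$. It then runs the algorithm for $F$ on $p(n,a)$ with oracle $x\oplus D[J]$. This is possible because $J\leq_T x$.

Finally, the program $e$ acts as follows, with oracle $x$ and input $(n,a)$. It computes $\sigma(n,a)$. It then simulates the enumeration of $A^x$ until a stage $t$ at which $|A^x_t[{<}n]|=\nu$ and the guard $(e',a)$ of level $n$ is active. If the guard's output at that stage is $v$, it outputs $(\sigma(n,a),v)$. There is no circularity here, since each stage of the enumeration runs programs for only finitely many steps.

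Fix $n\notin J$ with $n\geq\max(d,e,e')$. Let $\mu$ be the number of $(n,d)$-alarms which halt at $x$, and let $\nu=|A^x[{<}n]|$. These numbers are within the bounds allowed for advice strings. Write $s_\kappa$ and $p_\kappa$ for $\sigma(n,a)$ and $p(n,a)$ when $a=(\mu,\nu,\kappa)$. We make two observations.

First, \textit{if $s_\kappa$ is defined, then $p_\kappa$ is requested and $v^x(p_\kappa)=F(p_\kappa)$.} Indeed, if $D=A^x[{\neq}n]$ then $D[J]=A^x[J]$, because $n\notin J$. So $\Phi_{e'}^{x\oplus D}(n,a)=F(p_\kappa)$, and the guard $(e',a)$ is active at all large stages. The search made by $e$ therefore ends. By Lemma \ref{lem:base}, the output it finds is $F(p_\kappa)$.

Second, \textit{if $s_\kappa$ is defined, then $p_\kappa$ satisfies (a) and (c) of Definition \ref{def:E}.} By the choice of $\mu$, the number $s_\emptyset$ is defined and bounds the outputs of all halting $(n,d)$-alarms. Among these outputs are all the positive values of $r^x(n,\cdot)$. Every round of $p_\lambda$ is at least $s_\lambda$, so by induction $s_\kappa\geq s_\emptyset$. Both conditions follow.

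Now suppose that $s_\kappa$ is defined but $p_\kappa\notin E^x_d$. Then (b) fails, so there is $k<R_d<3^n$ such that the rounds of $p_\kappa$ satisfy $t_k<\infty=t_{k+1}$. By \eqref{eq:rounds}, some $(n,d)$-clock $\theta$ has
\[ T^x_\theta(s_\kappa)<\infty=T^x_\theta(t_k). \]
Let $q(s)$ be the number of $(n,d)$-clocks $\theta$ with $T^x_\theta(s)<\infty$. Since $s_\kappa\leq t_k$, we have $q(t_k)<q(s_\kappa)$.

Start from the empty $\kappa$, and after each failure replace $\kappa$ by $\kappa^\frown k$, for which $s_{\kappa^\frown k}=t_k$. This maintains the inequality $|\kappa|+q(s_\kappa)\leq P(n)$. So each new sequence is short enough to be used in an advice string, and there can be at most $P(n)$ failures. Hence some $p_\kappa$ belongs to $E^x_d$.
\end{proof}

\subsection{The hypothesis classes}

Split $\N$ computably into the following blocks:
\begin{itemize}
\item a block $B(d,p)$ of size $d+1$, for each $d$ and each $d$-position $p$;
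\item a block $L(v,m)$ of size $|v|$, for each nonempty binary string $v$ and each $m$;
\item infinitely many one-point blocks, called \textit{spare points}.
\end{itemize}
Define
\[ \mc{H}^I_x=\big\{[L(v,m),v]\;\big|\;v,m\big\}\;\cup\;\big\{[B(d,p),v^x(p)]\;\big|\;d\in\N,\ p\in E^x_d[I]\big\}. \]
This makes sense because a $d$-position of level $n$ has $d+1\leq n+1$. The first part is a fixed library containing every pattern. In particular, it contains the zero hypothesis.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each block carries at most one nonzero hypothesis, and the sets $E^x_d$ are uniformly c.e.\ in $x$. This gives (1).

For (2), let $x\equiv_T y$ via $(i,j)$, and take $n_0$ and $T$ from Lemma \ref{lem:transfer}. Call $p=(n,\pi,a,s)$ \textit{early} if it is requested at $x$ at a time less than $T(s)$. The oracle $x$ can decide whether $p$ is early, and if it is, compute $v^x(p)$. Define $\rho$ as follows, preserving order within blocks in the first three cases.
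\begin{itemize}
\item Send $L(v,m)$ to $L(v,2m)$.
\item If $p$ is early, send $B(d+1,p)$ to $L(v,2m+1)$, where $v$ consists of the first $d+2$ bits of $v^x(p)$ and $m$ is the code of $(d,p)$.
\item If $p$ is not early and has level at least $n_0$, send the first $d+1$ points of $B(d+1,p)$ to $B(d,p^*)$.
\item Send every remaining feature $u$ to the $u$th spare point.
\end{itemize}
As $p\mapsto p^*$ is injective, so is $\rho$, and distinct blocks are never sent into the same block. The map $\rho$ is computable from $x$, uniformly in $(i,j)$.

We compare each $h\in\mc{H}^I_x$ with a pullback $g\circ\rho$, where $g\in\mc{H}^I_y$.
\begin{itemize}
\item A library hypothesis, or a hypothesis on $B(d+1,p)$ with $p$ early, is exactly the pullback of a library hypothesis.
\item A hypothesis on $B(0,p)$ differs from zero in at most one place.
\item Suppose that $h=[B(d+1,p),v^x(p)]$, where $p\in E^x_{d+1}[I]$ is not early and has level at least $n_0$. By Lemma \ref{lem:transfer}, $g=[B(d,p^*),v^x(p)]$ belongs to $\mc{H}^I_y$. Its pullback agrees with $h$ except possibly at the last point of $B(d+1,p)$.
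\end{itemize}
The remaining hypotheses come from requested positions of level less than $n_0$. There are finitely many of them, and each differs from zero in at most $n_0$ places. So $\rho$ has error $n_0$, and $\mc{H}^I$ is uniformly invariant.

Now declare the finitely many requested positions of level less than $n_0$ to be early as well, and define $\rho$ by the same rules. The new map is still $x$-computable, though no longer uniformly, and it has error $1$. This proves (2).

Next we show that $z=x\oplus A^x[J]$ learns $\mc{H}^J_x$. For each block $B$, the oracle $z$ can compute a string $w_B$ such that every member of $\mc{H}^J_x$ is either zero on $B$ or equal to $[B,w_B]$. For $B(d,p)$, take $v^x(p)$ if $p\in A^x[J]$, and a string of zeros otherwise. The other blocks are immediate.

This gives a witness of arity two. Label two features from different blocks by $(1,1)$. Label two features from the same block $B$ by a pair which is neither $(0,0)$ nor the pair given by $[B,w_B]$. So $z$ learns $\mc{H}^J_x$ by Theorem \ref{thm:witness}. Taking $J=\emptyset$ proves (3).

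For (4), suppose first that $I\subseteq^*J$, and let $c$ exceed every member of $I\setminus J$. The identity is a recoding of $\mc{H}^I_x$ into $\mc{H}^J_x$ with error $c$. Lemma \ref{lem:recode} gives the inclusion of spectra.

Suppose instead that $I\setminus J$ is infinite. The oracle $z=x\oplus A^x[J]$ is c.e.\ in $x$ and learns $\mc{H}^J_x$. If it also learned $\mc{H}^I_x$, it would compute a witness $f$ for $\mc{H}^I_x$, say of arity $d+1$. For a $d$-position $p$ of level $n$, let $F(p)$ be $f(B(d,p))$, padded with zeros to length $n+1$. For other positions, let $F(p)$ be a string of zeros. Lemma \ref{lem:diag}, applied to a large $n\in I\setminus J$, gives $p\in E^x_d[I]$ with $v^x(p)=F(p)$. Then $\mc{H}^I_x$ realizes $f(B(d,p))$ on $B(d,p)$, a contradiction.
\end{proof}

\section{Negative results}

The families above have recodings with bounded error, and they have uniform recodings. We now show that no intermediate example has recodings which are both at once. The argument follows the games of Lachlan \cite{Lachlan} and Steel \cite{Steel}.

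Call a family \textit{Borel} if, for each $\bar u$ and $v$, the set of $x$ such that $\mc{H}_x$ realizes $v$ on $\bar u$ is Borel. This includes every family listed by a fixed algorithm from $x$ and a fixed parameter.

\begin{theorem}\label{thm:dichotomy}
Let $\mc{H}$ be a Borel family which is uniformly invariant with bounded error. Suppose that, on a cone, $\mc{H}_x$ is PAC learnable and c.e.-represented relative to $x$. Then one of the following holds.
\begin{enumerate}
\item On a cone, $x$ learns $\mc{H}_x$.
\item On a cone, $\Spec_x(\mc{H})$ is the set of oracles which are PA over $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $k\geq1$. For $a\in2^\N$, let $\ell(a)$ be the string of $k$ bits following the first $1$ in $a$. It is undefined if $a$ has no $1$.

In the game $G_k$, player II first names an index $e$ and a tuple $\bar u$ of $k$ distinct features. The players then alternate bits, with I building $a\oplus b$ and II building $y$. Player II wins if $\Phi^y_e=a\oplus b$ and, in addition, either $\ell(a)$ is undefined or $\mc{H}_y$ realizes $\ell(a)$ on $\bar u$. The game is Borel, so it is determined \cite{Martin}.

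Suppose that I has a winning strategy in some $G_k$, and let $x$ compute it. Given $\bar u$, the recursion theorem effectively gives an index $e$ such that $\Phi^x_e$ is the strategy's response $a\oplus b$ when II plays $e$, $\bar u$, and $x$. Since II loses this play, $\ell(a)$ is defined and is not realized by $\mc{H}_x$ on $\bar u$. So $\bar u\mapsto\ell(a)$ is an $x$-computable witness, and (1) holds.

Otherwise II has a winning strategy in every $G_k$. Let $x$ lie in the given cone and compute all of these strategies. Let $z\geq_T x$ compute a witness of arity $k_0$ for $\mc{H}_x$. Put $k=k_0(c+1)$, where $c$ bounds the error, and identify $\{0,1\}^k$ with the numbers below $2^k$.

If $\Phi^x_m(m)$ halts in exactly $t$ steps with output $v\in\{0,1\}^k$, let $a_m=0^t1v000\cdots$. Otherwise let $a_m=000\cdots$. These sequences are uniformly $x$-computable. Let $e$ and $\bar u$ be II's opening move in $G_k$, and let $y_m$ be II's response to $a_m\oplus x$.

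The $y_m$ are uniformly $x$-computable, and $\Phi_e^{y_m}=a_m\oplus x$. So $y_m\equiv_T x$ via indices computable from $m$. Uniform invariance gives recodings of $\mc{H}_{y_m}$ into $\mc{H}_x$ with error $c$, which are $x$-computable uniformly in $m$. By Lemma \ref{lem:recode}, $z$ uniformly computes witnesses $f_m$ of arity $k$ for $\mc{H}_{y_m}$.

If $\Phi^x_m(m)=v\in\{0,1\}^k$, then $\mc{H}_{y_m}$ realizes $v$ on $\bar u$, because II wins. Hence $f_m(\bar u)\neq v$. By Theorem \ref{thm:dnc}, applied to $m\mapsto f_m(\bar u)$, the oracle $z$ is PA over $x$. Together with Proposition \ref{prop:PA}, this gives (2).
\end{proof}

Both alternatives occur with error $0$, as the families $\mc{H}^\emptyset$ and $\mc{K}$ show. By Theorem \ref{thm:main}, the dichotomy fails if the error may depend on the reductions. It also fails, already with error $1$, if uniformity is dropped. Our methods do not settle the one remaining case.

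\begin{question}
Does Theorem \ref{thm:dichotomy} hold for Borel families which are invariant with error $0$, with no assumption of uniformity?
\end{question}

Our construction uses the fact that each of two equivalent oracles can simulate the other. It says nothing about oracles of different degrees.

\begin{question}
Is there a family of intermediate difficulty, as in Corollary \ref{cor:main}, such that $\Spec_y(\mc{H})\subseteq\Spec_x(\mc{H})$ whenever $x\leq_T y$?
\end{question}

\begin{thebibliography}{DKRS23}

\bibitem[AAB+20]{AABLU} S. Agarwal, N. Ananthakrishnan, S. Ben-David, T. Lechner, and R. Urner. On learnability with computable learners. In \textit{Algorithmic Learning Theory}, PMLR 117, 2020.

\bibitem[AHT24]{AHT} S. Akbari and M. Harrison-Trainor. Computable learning of natural hypothesis classes. arXiv:2407.16663, 2024.

\bibitem[AJSS84]{AJSS} K. Ambos-Spies, C. G. Jockusch, Jr., R. A. Shore, and R. I. Soare. An algebraic decomposition of the recursively enumerable degrees and the coincidence of several degree classes with the promptly simple degrees. \textit{Trans. Amer. Math. Soc.}, 281, 1984.

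\bibitem[BC26]{BC} V. Brattka and G. Chirache. Uniform computability of PAC learning. Preprint, 2026.

\bibitem[BEHW89]{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \textit{J. ACM}, 36, 1989.

\bibitem[DKRS23]{DKRS} V. Delle Rose, A. Kozachinskiy, C. Rojas, and T. Steifer. Find a witness or shatter: the landscape of computable PAC learning. In \textit{Conference on Learning Theory}, 2023. Numbering as in arXiv:2302.04731.

\bibitem[DS97]{DS} R. G. Downey and R. A. Shore. There is no degree invariant half-jump. \textit{Proc. Amer. Math. Soc.}, 125, 1997.

\bibitem[Joc89]{Jockusch} C. G. Jockusch, Jr. Degrees of functions with no fixed points. In \textit{Logic, Methodology and Philosophy of Science VIII}. North-Holland, 1989.

\bibitem[KK25]{KK} D. Kattermann and L. S. Krapp. Recursively enumerably representable classes and computable versions of the fundamental theorem of statistical learning. arXiv:2511.02644, 2025.

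\bibitem[KM18]{KM} T. Kihara and A. Montalb\'an. The uniform Martin's conjecture for many-one degrees. \textit{Trans. Amer. Math. Soc.}, 370, 2018.

\bibitem[Lac75]{Lachlan} A. H. Lachlan. Uniform enumeration operations. \textit{J. Symbolic Logic}, 40, 1975.

\bibitem[Mar75]{Martin} D. A. Martin. Borel determinacy. \textit{Ann. of Math.}, 102, 1975.

\bibitem[Sac66]{Sacks} G. E. Sacks. \textit{Degrees of Unsolvability}. Princeton University Press, second edition, 1966.

\bibitem[Sim05]{Simpson} S. G. Simpson. Mass problems and randomness. \textit{Bull. Symbolic Logic}, 11, 2005.

\bibitem[Soa16]{Soare} R. I. Soare. \textit{Turing Computability: Theory and Applications}. Springer, 2016.

\bibitem[SS88]{SS} T. A. Slaman and J. R. Steel. Definable functions on degrees. In \textit{Cabal Seminar 81--85}, Lecture Notes in Math. 1333. Springer, 1988.

\bibitem[Ste82]{Steel} J. R. Steel. A classification of jump operators. \textit{J. Symbolic Logic}, 47, 1982.

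\bibitem[Ste22]{Ster} T. F. Sterkenburg. On characterizations of learnability with computable learners. In \textit{Conference on Learning Theory}, 2022. arXiv:2202.05041.

\end{thebibliography}

\end{document}
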